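# The best order of items for envy cycle elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envy cycle elimination allocates indivisible items to $n$ agents, one item at a time. If every agent starts with a greedy choice, the outcome is EFL (hence EF1), whatever the order of the other items and however ties are broken. Feige and Fine showed that for submodular valuations, a random order also yields a constant fraction of the maximin share (MMS). We ask how much is gained by choosing the order with full knowledge of the instance, keeping the greedy start and allowing worst-case tie breaking.

For XOS and for subadditive valuations, the best order guarantees a $\Theta(1/\log n)$ fraction of the MMS, where the previous guarantee for this algorithm was $1/n$. With $k$ distinct valuations, the fraction is $\Theta(1/\log k)$. For submodular agents to whom every item is small, nothing is gained: the random order achieves a ratio tending to $1-1/e$, and no order guarantees more.

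## 1 Introduction

A set $\mathcal M$ of $m$ indivisible items is to be partitioned among $n$ equally entitled agents. Agent $i$ has a normalized monotone valuation $v_i$, and her bundle is denoted by $A_i$. We use one share-based fairness notion and two comparison-based ones.

**Definition 1.1.** The *maximin share* of agent $i$ is the maximum of $\min_j v_i(B_j)$ over all partitions $(B_1,\dots,B_n)$ of $\mathcal M$. An allocation is *$\rho$-MMS* if every agent receives at least $\rho$ times her maximin share.

**Definition 1.2.** An allocation is *EF1* if for every $i$ and every nonempty $A_j$, some $g\in A_j$ satisfies $v_i(A_j\setminus\{g\})\le v_i(A_i)$. It is *EFL* if, whenever $|A_j|\ge2$, this $g$ can be chosen so that also $v_i(g)\le v_i(A_i)$.

The envy cycle elimination algorithm (ECE) of [LMMS04] repeatedly gives an item to an agent whom nobody envies, and then rotates bundles along cycles of envy. We write ECE1 for the version that begins with a *greedy phase*, in which the agents take turns picking a favorite item, once each. Its output is always EFL.

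ECE1 leaves two things unspecified.

- The *order* of the items that remain after the greedy phase.
- The tie-breaking *policy*. It fixes the turns and ties of the greedy phase, the unenvied agent who receives each item, and the cycles that are rotated. A policy may depend on the instance and on the past, but it does not see the next item.

Feige and Fine [FF26] let the order be uniformly random and call the result RECE1. For submodular valuations and arbitrary tie breaking, they prove that its output is $0.142$-MMS with positive probability. They use the random order as a tractable substitute for the best order. This raises the question that we study: *how much better than a random order is the best order?*

Beyond submodular valuations, we determine the guarantee of the best order up to a constant factor.

**Theorem 1.3.** There is a constant $c>0$ such that the following holds. For every instance with subadditive valuations, at most $k\ge2$ of which are distinct, and for every policy, there is an order under which ECE1 outputs an allocation that is EFL and $\frac{c}{\log k}$-MMS.

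**Theorem 1.4.** There is a constant $C$ such that the following holds for all sufficiently large $k$ and all $n\ge k$. There are an instance with $n$ agents and XOS valuations, at most $k$ of them distinct, and a policy, such that under every order ECE1 gives some agent at most a $\frac{C}{\log k}$ fraction of her MMS. This instance has an allocation that is EFL and gives every agent her full MMS.

For submodular valuations with small items the answer is different. Call an agent *$\delta$-fine* if her valuation is submodular, her MMS is positive, and she values every item at no more than $\delta$ times her MMS.

**Theorem 1.5.**

(a) Let $0<\varepsilon\le\frac12$ and $\delta=\varepsilon^4/1000$. For every instance and every policy, RECE1 gives any given $\delta$-fine agent at least $1-\frac1e-\varepsilon$ times her MMS with probability at least $1-\varepsilon^n$. Hence it does so for all $\delta$-fine agents at once with probability at least $1-\varepsilon$.

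(b) For all $\varepsilon,\delta>0$ there are an instance with submodular valuations and a policy, such that under every order ECE1 gives some $\delta$-fine agent at most $1-\frac1e+\varepsilon$ times her MMS.

In both parts, the instance may also contain agents who are not $\delta$-fine.

### 1.1 Some related work

Write $v(e\mid S)=v(S\cup\{e\})-v(S)$. A valuation is *submodular* if $v(e\mid S)$ does not increase when $S$ grows. It is *XOS* if it is a maximum of additive valuations, and *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Each of these classes is contained in the next [LLN06].

For subadditive valuations, every EF1 allocation is $\frac1n$-MMS, so every order achieves this ratio [FF26]. Feige and Fine point out that a random order is very unlikely to give a constant ratio for XOS valuations. They suggest the best order as the way to treat this class.

Without envy constraints, constant ratios for subadditive valuations were obtained recently [Sub26a, Sub26b]. We use this as a black box. No algorithm can guarantee more than $\frac12$ for XOS valuations [GHSSY22], or more than $\frac23$ for submodular ones [CCMS25].

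| Valuations | Previous bounds | This paper |
|---|---|---|
| XOS, subadditive | between $1/n$ and $1/2$ | $\Theta(1/\log n)$ |
| Submodular, for $\delta$-fine agents, $\delta\to0$ | at least $0.142$ ($0.2219$ for large $n$) | exactly $1-1/e$ |
| Submodular | between $0.142$ and $2/3$ | at most $1-1/e$ |

*Table 1: The fraction of the MMS that ECE1 guarantees with the best order, against a worst-case policy.*

### 1.2 Overview of our proofs

When a bundle is chosen to receive an item, nobody envies it. So an agent is safe as soon as *any* bundle that is good enough for her is chosen, no matter who holds it. This turns ECE1 into a game in which the policy names a bundle and the order adds an item to it. The order wins if, for every agent, the policy is at some time forced to name a bundle that is good for her.

This game resembles the *Write-All* problem of distributed computing [KS92]. There, $n$ processors must perform $n$ tasks, and an adversary decides which processor moves next. If the processors see the global state, then $\Theta(n\log n)$ steps are necessary and sufficient [BKRS96]. The algorithm spreads the processors evenly over the unfinished tasks. The adversary repeatedly lets the more crowded half of the tasks finish.

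We borrow both strategies, with bundles as processors and valuations as tasks. Two difficulties remain. For the algorithm, working on a task uses up items that other tasks may need. For the adversary, only unenvied bundles may be named, and the order has much control over who envies whom.

### 1.3 Key ideas in our proofs

**Key idea 1.** We feed bundles with *batches*, each of which is a set of items that is good for one valuation. If a bundle has received a whole batch and is named again, every agent with that valuation is safe. When $u$ valuations remain, $O(n/u)$ batches for each suffice to dispose of a constant fraction of them. So there are $O(\log k)$ phases.

**Key idea 2.** We cannot tell in advance which valuations will survive to a given phase. We therefore reserve a random slice of the items for each phase, and cut it into batches only when the phase begins. One approximate MMS allocation for auxiliary valuations does the cutting. It can do so even when, because of large items, different valuations need very different numbers of batches.

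**Key idea 3.** An order can try to stop the policy from naming a bundle by making some agent envy it. In our negative examples, such envy always closes a cycle. The cycle passes through a helper agent, who obtained a coveted item in the greedy phase and is used only once. Few helpers are needed, so almost all bundles stay available to the policy.

**Key idea 4.** Under a random order the bundles are not independent samples, because the policy reacts to what it has seen. A counting argument shows that this adaptivity multiplies the relevant probability by at most $2^{O(n/\varepsilon)}$. For small items, concentration outweighs this factor.

### 1.4 Discussion

Feige and Fine suspected that the best MMS guarantee available among EF1 allocations might be out of reach for ECE. Theorem 1.4 gives instances with an unbounded gap of this kind, under two restrictions: the run starts with the greedy phase, and the policy is adversarial. Theorem 1.5(b) has the same restrictions. We do not know whether these upper bounds survive if either restriction is dropped. The lower bounds hold for all policies, including cooperative ones.

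Theorem 1.3 is an existence result, and we have not optimized its constant. The exact ratio for submodular valuations with large items remains open.

### 1.5 Additional related work

The MMS is due to Budish [Bud11], and EFL to Barman et al. [BBKN18]. For additive valuations, ECE yields $\frac23$-MMS when all agents rank the items alike and the items are allocated in this order [BK20]. A variant yields $\frac47$-MMS for general additive valuations [AMN20].

Recent papers study the free choices of ECE from other angles: their effect on welfare [CS26], the complexity of the algorithm and its possible outputs [Suk26], and strategic behavior [ABR26].

## 2 Preliminaries

We assume $m\ge n$, since otherwise all maximin shares are zero.

### 2.1 Subadditive valuations

**Theorem 2.1** ([Sub26a, Corollary 1.2]). Every instance with subadditive valuations and equal entitlements has a $\frac18$-MMS allocation.

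*Bag filling* a set $S$ with threshold $x$ means scanning its items in a fixed order and adding them to a bag. Whenever the value of the bag reaches $x$, it is closed and a new bag is started.

**Claim 2.2.** Let $v$ be subadditive, with $v(e)<x$ for all $e\in S$. If bag filling closes $K$ bags, then $v(S)<(2K+1)x$.

*Proof.* Every closed bag has value less than $2x$, and the leftover has value less than $x$. ∎

### 2.2 Probabilistic tools

**Theorem 2.3** ([CVZ10]). Let $v$ be a submodular valuation with $v(e)\le\delta$ for all $e$. Let $S$ contain items independently, and let $\mu=\mathbb E[v(S)]$. Then for $x>0$,
$$\Pr[v(S)\le\mu-x]\le e^{-x^2/(2\delta\mu)}.$$

**Theorem 2.4** (negative association, [DR98]). Place every item, independently, in at most one of the sets $S_1,\dots,S_g$. Let $E_j$ be an event that depends only on $S_j$ and is preserved when items are removed from $S_j$. Then $\Pr[\bigcap_jE_j]\le\prod_j\Pr[E_j]$.

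## 3 The ECE1 Algorithm

Agent $i$ *envies* agent $j$ if $v_i(A_j)>v_i(A_i)$. These pairs are the edges of the *envy graph*. *Rotating* a cycle of this graph gives each agent on it the bundle of her successor.

1. **Greedy phase.** In turns set by the policy, every agent takes one available item of highest value to her. Let $R$ be the set of remaining items.
2. **Rounds.** While an item of $R$ is unallocated:
   - (a) The policy names an unenvied agent. Her bundle is the *recipient*.
   - (b) The next item in the order is added to the recipient.
   - (c) While the envy graph has a cycle, the policy chooses one and rotates it.

After the greedy phase, agents envy only earlier pickers. So the graph is acyclic at the start of every round, and step (a) is possible. A bundle keeps its identity when it changes hands, and its *first item* is the one it received in the greedy phase.

Policies are deterministic (for a randomized one, fix its coins). A rule that chooses each item after seeing the recipient therefore determines an order, and we describe orders by such rules.

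**Proposition 3.1.** If a recipient has contents $D$ when it is named, then every agent $i$ ends with value at least $v_i(D)$. The final allocation is EFL.

*Proof.* The recipient is unenvied, and no agent's value ever decreases. Let $g$ be the last item of a final bundle $A_j$ with $|A_j|\ge2$. By the first statement, $v_i(A_j\setminus\{g\})\le v_i(A_i)$. Since $g$ was available when $i$ made her greedy choice, $v_i(g)\le v_i(A_i)$. ∎

## 4 A Lower Bound for Subadditive Valuations

Fix an instance and a policy, and run the greedy phase. Ignore valuations whose MMS is zero, and scale the others to have MMS $1$. Set
$$L=\lfloor\log_{4/3}k\rfloor+1,\qquad a=\frac1{30L},\qquad \tau=\frac a{72}.$$
We construct an order that gives every agent value at least $\tau$.

### 4.1 Handling large items

Fix a valuation $v$. An item is *light* for $v$ if $v(e)<\tau$, and a bundle is *light* if its first item is light. Let $q(v)$ be the number of light bundles.

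If no agent with valuation $v$ picked a light item, then all these agents already have value $\tau$. Otherwise, choose one who did as the *representative* of $v$. All items available at her turn were light. In particular, all items of $R$ are light, and
$$q(v)\ \ge\ 1+\#\{\text{agents who picked after the representative of }v\}.\tag{1}$$

Write $q=q(v)$. Exactly $n-q$ items are not light. We may therefore fix $q$ parts $B_1,\dots,B_q$ of an MMS partition for $v$ that contain only light items.

**Claim 4.1.** If $q\le1/\tau$, then under every order, all agents with valuation $v$ end with value at least $\tau$.

*Proof.* Suppose that one of them ends with less. Then her own bundle is light. By Proposition 3.1, the bundles that are not light remain singletons. By the same proposition, each of the other $q-1$ light bundles has value less than $\tau$ without its last item.

One of $B_1,\dots,B_q$ avoids these $q-1$ last items. It is thus covered by $q$ sets, each of value less than $\tau$. Hence $1<q\tau$. ∎

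Call $v$ *relevant* if it has a representative and $q(v)>1/\tau$. Only relevant valuations need further attention.

### 4.2 Slices

**Lemma 4.2.** $R$ can be partitioned into *slices* $R_1,\dots,R_L$ so that, for every relevant $v$, every slice contains $q(v)$ disjoint sets of $v$-value at least $a$.

*Proof.* Place each item of $R$ independently and uniformly in one of $4L$ sets. Fix one of these sets $X$ and a relevant $v$.

The parts $B_1,\dots,B_q$ contain at most $q$ first items in total, so at least $q/2$ of them contain at most one. For such a part $B$ we have $v(B\cap R)\ge1-\tau\ge\frac{28}{30}$. By subadditivity and symmetry,
$$\mathbb E[v(B\cap X)]\ \ge\ \frac{28}{30\cdot4L}=7a.$$

We turn this into a probability bound by a stopping argument in the style of Hoffmann-Jørgensen [HJ74]. Let $\pi=\Pr[v(B\cap X)\ge a]$. Let $K$ be the number of bags closed when bag filling $B\cap X$ with threshold $a$.

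After a bag closes, membership in $X$ of the items later in the scan is independent of the past. By monotonicity, another bag closes with conditional probability at most $\pi$. Thus $\Pr[K\ge j]\le\pi^j$. If $\pi<\frac34$, then $\mathbb E[K]<3$, and Claim 2.2 gives $\mathbb E[v(B\cap X)]<7a$. So $\pi\ge\frac34$.

The events $v(B\cap X)\ge a$ are independent for different parts. By Hoeffding's inequality, fewer than $q/4$ of them occur with probability at most $e^{-q/16}$. This is at most $e^{-135L}$, because $q>1/\tau=2160L$.

There are at most $4Lk\le4L(4/3)^L$ pairs $(X,v)$. So in some outcome, every pair has at least $q(v)/4$ such parts. Merge the $4L$ sets in fours to obtain the slices. ∎

### 4.3 Batches

**Lemma 4.3.** Let $V$ be a set of $r$ relevant valuations, each with $q(v)\ge r$. Every slice contains a family of pairwise disjoint sets, called *batches*, each assigned to one member of $V$, with the following property. Every $v\in V$ is assigned at least $2q(v)/r$ batches, each of $v$-value at least $\tau$.

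*Proof.* For $v\in V$ let $g=\lfloor q(v)/r\rfloor$, so that $g\ge q(v)/(2r)$. From the sets given by Lemma 4.2, form $r$ disjoint groups $\mathcal G_1,\dots,\mathcal G_r$ of $g$ sets each. Define
$$v^*(S)=\max_{j\le r}\ \sum_{D\in\mathcal G_j}v(S\cap D).$$
This is a subadditive valuation. When the slice is divided among $r$ agents, its MMS is at least $ga$.

By Theorem 2.1, the slice contains disjoint sets $S_v$, one for each $v\in V$, with $v^*(S_v)\ge ga/8=9g\tau$. For every $D$ in the group that attains $v^*(S_v)$, bag fill $S_v\cap D$ with threshold $\tau$, closing $K_D$ bags. Claim 2.2 gives
$$9g\tau<\sum_D(2K_D+1)\tau.$$
Hence $\sum_DK_D>4g\ge2q(v)/r$. The closed bags are the batches of $v$. ∎

### 4.4 Completing the proof of Theorem 1.3

A relevant valuation $v$ becomes *served* when the policy names a recipient of $v$-value at least $\tau$. By Proposition 3.1, it suffices to get all relevant valuations served.

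The order is built in phases. Suppose that $u\ge1$ relevant valuations are unserved when phase $\ell$ begins. Let $V$ consist of the $r=\lceil u/2\rceil$ of them whose representatives picked earliest. By (1), each $v\in V$ has $q(v)\ge u-r+1\ge r$. Apply Lemma 4.3 to $V$ and the slice $R_\ell$.

In each round, after the recipient is named, apply the first of the following cases that holds.

1. If at most $r/2$ members of $V$ are unserved, end the phase and abandon its batches. The next phase, if one is needed, begins with the same recipient.
2. If the recipient has opened a batch in this phase, and this batch has an unallocated item, allocate such an item.
3. Otherwise, take an unserved $v\in V$ with the fewest opened batches. The recipient *opens* a new batch of $v$ and receives one of its items.

**Claim 4.4.** Suppose that more than $r/2$ members of $V$ are unserved. Then an unserved $v\in V$ with the fewest opened batches has an unopened batch.

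*Proof.* Let $x$ be the number of opened batches of $v$. Consider all opened batches of unserved members of $V$.

No bundle opened two of them. Indeed, when it was named and opened the second, it contained the whole of the first. That would have served the valuation to which the first belongs.

Each bundle that opened one of them has been a recipient. Since $v$ is unserved, this bundle is light for $v$.

So there are at most $q(v)$ such batches. Each of more than $r/2$ valuations accounts for at least $x$ of them. Thus $x<2q(v)/r$. ∎

The claim shows that case 3 can always be carried out. It also shows that the items do not run out during a phase, so every phase ends by case 1.

A phase serves at least $r/2\ge u/4$ valuations. Since $(3/4)^Lk<1$, all relevant valuations are served within $L$ phases. The remaining items are then allocated in any order. Every agent ends with at least $\tau=\frac1{2160L}$ times her MMS, and the allocation is EFL by Proposition 3.1. ∎

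## 5 Upper Bounds for Every Order

Theorems 1.4 and 1.5(b) use the same construction, with different parameters.

### 5.1 The instance

Let $s,p\ge2$ be integers, let $h=2^s$, and assume $n\ge h^2p$. The set of *points* is $P=\mathbb Z_n\times\{0,\dots,p-1\}$. For $i\in\{1,\dots,h\}$, the *$i$-lines* are the $n$ sets
$$\{(b+ix,\ x):0\le x<p\},\qquad b\in\mathbb Z_n.$$
They partition $P$. For $i\ne i'$, an $i$-line and an $i'$-line share at most one point, because $0<|(i-i')(x-x')|<n$ whenever $x\ne x'$.

We will choose valuations $f_1,\dots,f_h$ on $P$, all XOS or all submodular. Each $f_i$ gives every point value $1/p$, attains its maximum on every $i$-line, and takes at most $\Lambda$ positive values. For a set $S$ that also contains other items, $f_i(S)$ means $f_i(S\cap P)$.

Let $1/\gamma\ge2$ be an integer, and assume also that $n\ge14h^2\Lambda/\gamma^2$. There are $2h/\gamma$ *colors*, and three kinds of agents.

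- There are $h$ *players*, numbered $1,\dots,h$.
- There is one *keeper* $(i,c,\lambda)$ for each player $i$, color $c$ and positive value $\lambda$ of $f_i$.
- All other agents are *workers*.

Let $G$ be the number of players and keepers, so that $G\le3h^2\Lambda/\gamma$. The items are the points, $G$ *gold* items, and $n-G$ *markers*. The markers are colored as evenly as possible. Let $\chi(S)=1$ if $S$ contains gold, and $\chi(S)=0$ otherwise. The valuations are as follows.

- Player $i$ has $v_i(S)=f_i(S)+\frac2p\chi(S)$.
- A worker values a set at $2$ if it contains gold, at $1$ if it contains a marker but no gold, and at $0$ otherwise.
- Keeper $(i,c,\lambda)$ *wants* $S$ if $S$ contains a marker of color $c$ and $f_i(S)\ge\lambda$. Her value is $1-d(S)$, where $d(S)=0$ if she wants $S$, and $d(S)=2^{-|S|-m\chi(S)}$ otherwise.

A keeper thus strictly prefers a wanted set to a single gold item. She strictly prefers a single gold item to every unwanted set without gold.

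Player $i$ has a valuation in the same class as $f_i$. Workers have unit-demand valuations, which are submodular. Keepers are submodular too, by the usual device of exponential rescaling (compare [CE09]). Adding an item at least halves $d$, so for $S\subsetneq T$ and $e\notin T$,
$$v(e\mid S)\ge d(S)/2\ge d(T)\ge v(e\mid T).$$
The number of distinct valuations is at most $G+1$.

**Claim 5.1.** The MMS of player $i$ is $\max f_i$. The instance has an EFL allocation that gives every agent her MMS.

*Proof.* For every color $c$, each partition into $n$ parts has a part with neither gold nor a marker of color $c$. Hence the MMS of player $i$ is at most $\max f_i$, and the $i$-lines attain this bound. For the same reason, the MMS of a worker is at most $1$, and that of a keeper is less than her value for a gold item.

Give player $i$ the $i$-line with $b=(i-1)hp$. These lines are disjoint. Give all other points to player 1. Give one gold item to each keeper and to $h$ of the workers. Distribute the markers among the other workers, at least one each.

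No bundle is wanted by a keeper. In both our choices of $f_i$ we have $\max f_i\ge2/p$, so the players envy nobody. The only envy is that of workers towards single gold items. ∎

### 5.2 Keeping most bundles available

**Lemma 5.2.** The policy can run the greedy phase and choose cycles so that the following holds under every order. In every round, it may choose the recipient freely from a set of at least $(1-\gamma)n$ *available* bundles. Gold items remain alone in their bundles.

*Proof.* In the greedy phase, players and keepers pick first. No keeper wants a single item, so all of them take gold. The workers then take the markers, and only points remain.

Each bundle without gold has exactly one marker, which gives the bundle its color. Call a worker *free* if she does not hold gold. We maintain the following invariants, which hold after the greedy phase.

1. Every gold item is alone in its bundle. Every keeper holds gold or a set that she wants.
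2. Nobody envies a free worker.
3. Keeper $(i,c,\lambda)$ holds gold if $\lambda>v_i(A_i)$. She also holds gold if $\lambda=v_i(A_i)$ and $A_i$ has color $c$.

A bundle is *available* if a free worker holds it and no player holds a bundle of the same color. By invariant 2, it is a legal recipient. There are at least $n-2G$ free workers, and each color has at most $\gamma n/(2h)+1$ markers. So the number of available bundles is at least
$$n-2G-h-\frac{\gamma n}2\ \ge\ n-\frac{7h^2\Lambda}\gamma-\frac{\gamma n}2\ \ge\ (1-\gamma)n.$$

Suppose that an available bundle of color $c$, held by worker $w$, receives a point and becomes $D$. No worker envies $w$. If some other agent does, the policy rotates one cycle, as follows.

*Case 1: some player $i$ envies $w$.* If $i$ holds gold, then $w$ envies $i$, and they swap.

Otherwise, let $c'$ be the color of $A_i$ and let $\lambda=v_i(A_i)$. By invariant 3, the keeper $\kappa=(i,c',\lambda)$ holds gold. She wants $A_i$, so $i\to w\to\kappa\to i$ is an envy cycle. Rotating it gives $D$ to $i$, gold to $w$, and the old $A_i$ to $\kappa$.

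In both subcases the value of $i$ strictly increases. Every keeper of $i$ who is now required to hold gold has a third coordinate larger than the old value of $i$. She therefore held gold before, and she still does.

*Case 2: no player envies $w$, but some keeper does.* This keeper holds gold and wants $D$. So she is some $(i,c,\lambda)$ with $\lambda\le f_i(D)\le v_i(A_i)$. The bundle was available, so $A_i$ does not have color $c$. Invariant 3 therefore does not require this keeper to hold gold. She and $w$ envy each other, and they swap.

In both cases $w$ stops being free. The bundles of the other free workers are unchanged, and no value has decreased. So all invariants hold again.

Now consider any envy cycle that remains. It contains no free worker, by invariant 2. Only free workers envy gold, so it contains no holder of gold. It contains no other keeper, since such a keeper has her maximum value. So it consists of players who do not hold gold.

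Rotating this cycle strictly increases the values of these players and moves no other bundle. The invariants are therefore preserved. The policy rotates such cycles until none is left. ∎

### 5.3 The halving policy

Fix an integer $t\ge s$. A set is *aligned* with player $i$ if it contains at least $t$ points of one $i$-line.

**Lemma 5.3.** Let $\alpha\ge1/p$ and $\eta>0$ satisfy $s\eta t>4p$ and the following condition.

> $(*)$ Consider any family of at least $(1-\gamma)n$ disjoint sets, each assigned to a player $i$ for whom its $f_i$-value is at least $\alpha$. Then at least $\eta n$ of the sets are aligned with their assigned players.

Then there is a policy such that, under every order, some player ends with value at most $\alpha+1/p$.

*Proof.* The policy follows Lemma 5.2 and maintains a set $U$ of *protected* players, initially all of them. A bundle is *frozen* if its $f_i$-value is at least $\alpha$ for some $i\in U$. If some available bundle is not frozen, the policy names it.

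Otherwise, the policy performs a *halving*. It assigns every available bundle to a protected player who causes it to be frozen. By $(*)$, at least $\eta n$ bundles are aligned with their assigned players. The policy removes from $U$ the half of its members who have the most such bundles. It *charges* those bundles, of which there are at least $\eta n/2$. It then tries again to name a recipient.

Suppose that $s$ halvings take place. A bundle is charged at most once per halving, and each time for a different player. Bundles never lose items, and lines of different players share at most one point. So a bundle charged $z\le s\le t$ times contains at least
$$zt-\binom z2\ \ge\ \frac{zt}2$$
points. There are at least $s\eta n/2$ charges in total. Hence $np=|P|\ge s\eta nt/4$, contradicting $s\eta t>4p$.

So there are fewer than $s$ halvings. The policy always finds a recipient, and some player $i$ stays protected to the end.

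Every recipient had $f_i$-value less than $\alpha$ when it was named. So every final bundle without gold is worth less than $\alpha+1/p$ to player $i$. A gold item is worth $2/p\le\alpha+1/p$ to her. ∎

### 5.4 Proof of Theorem 1.4

Let $s$ be the largest integer with $56\cdot4^ss^2\le k$, so that $s=\Theta(\log k)$. Set
$$p=s^2,\qquad t=9s,\qquad\alpha=t/p,\qquad\gamma=\eta=\tfrac12,$$
and let
$$f_i(S)=\max_{i\text{-lines }\ell}\frac{|S\cap\ell|}p.$$

This valuation is XOS, with $\Lambda=p$. We have $n\ge k\ge56h^2p$, so both assumptions on $n$ hold. Moreover, $G+1\le6h^2p+1\le k$.

A set has $f_i$-value at least $\alpha$ exactly when it is aligned with $i$, so $(*)$ holds. Also, $s\eta t=\frac92s^2>4p$. By Lemma 5.3, under every order some player ends with at most $9/s+1/s^2\le10/s$. By Claim 5.1 her MMS is $1$, and an allocation that is EFL and MMS exists. ∎

### 5.5 Proof of Theorem 1.5(b)

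Let $1/\theta\ge4$ be an integer. Set
$$\gamma=\eta=\theta,\qquad s=t=5/\theta^2,\qquad p=t/\theta,\qquad\alpha=1-e^{-1/(1-3\theta)}.$$
Then $s\eta t=5p$. We use a capped version of a coverage function familiar from [MSV08]:
$$f_i(S)=\min\Big\{1-\theta,\ \ 1-\prod_{i\text{-lines }\ell}(1-y_\ell)\Big\},\qquad y_\ell=\frac{|S\cap\ell|}p.$$
The second term is the probability that $S$ meets a random set having one independent uniform point on each $i$-line. So $f_i$ is submodular.

The function $f_i$ equals $1-\theta$ on sets with at least $p\ln(1/\theta)$ points. On smaller sets it depends only on the multiset of nonzero $y_\ell$. Thus $\Lambda$ is bounded by a function of $\theta$ alone, and we may take $n$ large enough for Section 5.1.

To verify $(*)$, note that at most $(1-2\theta)n$ disjoint sets can have more than $p/(1-2\theta)$ points each. So at least $\theta n$ sets of the family have $\sum_\ell y_\ell\le1/(1-2\theta)$.

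Suppose that one of them is not aligned with its player $i$. Then every $y_\ell$ is less than $\theta$, so $1-y_\ell\ge e^{-y_\ell/(1-\theta)}$. Its $f_i$-value is therefore at most
$$1-e^{-1/((1-\theta)(1-2\theta))}<\alpha,$$
a contradiction.

By Lemma 5.3 and Claim 5.1, under every order some player receives at most a fraction $(\alpha+1/p)/(1-\theta)$ of her MMS. As $\theta\to0$, this fraction tends to $1-1/e$. Players value every item at no more than $2/p$, so they are $\delta$-fine once $\theta$ is small enough. ∎

## 6 High Probability Lower Bound for the Random Order

It remains to prove Theorem 1.5(a). Fix a policy and a $\delta$-fine agent. Scale her MMS to $1$, cap her valuation at $1$, and call the resulting submodular valuation $v$. Set
$$\alpha=1-\tfrac1e-\varepsilon,\qquad r=\lceil4/\varepsilon\rceil,\qquad N=(r+1)n.$$
If she ends with less than $\alpha$, then by Proposition 3.1 every final bundle has $v$-value less than $\alpha+\delta$. We bound the probability of this last event.

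### 6.1 The value of a random set

The expectation bound below is the standard one for random allocations [Von08].

**Claim 6.1.** Let $S$ contain each item of $R$ independently with probability $r/N$. Then $\Pr[v(S)<\alpha+\delta]\le e^{-\varepsilon^2/(32\delta)}$.

*Proof.* Let $B_1,\dots,B_n$ be an MMS partition. The greedy phase removes $n$ items, so $\sum_jv(B_j\cap R)\ge n(1-\delta)$.

Let $S_x$ contain each item of $R$ independently with probability $1-e^{-x}$, and let $F(x)=\mathbb E[v(S_x)]$. By submodularity,
$$F'(x)=\sum_{e\in R}\mathbb E[v(e\mid S_x)]\ \ge\ \sum_j\big(v(B_j\cap R)-F(x)\big)\ \ge\ n\big(1-\delta-F(x)\big).$$
Hence $F(x)\ge(1-\delta)(1-e^{-nx})$. Since $1-e^{-x}\le x$, monotonicity gives
$$\mathbb E[v(S)]\ \ge\ F(r/N)\ \ge\ 1-\frac1e-\frac1{r+1}-\delta\ \ge\ \alpha+\delta+\frac\varepsilon4.$$
Now apply Theorem 2.3, using $\mathbb E[v(S)]\le1$. ∎

### 6.2 The cost of adaptivity

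We generate the random order in a special way. Throw every item of $R$ independently and uniformly into one of $N$ bins, and order each bin at random. Let $Y=(Y_1,\dots,Y_N)$ be the sequence of ordered bins.

A recipient takes the next item from the bin that it opened last. If there is no such item, it opens unopened bins by increasing index until it finds a nonempty one. This procedure ends in one of two ways.

- If the bins run out, all remaining items are allocated in the order of their positions in $Y$.
- If the items run out, the unopened bins are empty, and we regard them as opened by bundle 1.

Given the sizes of the bins, the items are assigned to positions by a uniformly random bijection. The position read next depends only on these sizes and on the items read so far. So each item read is uniform among the unallocated ones, and the process is RECE1.

Let $N_j$ be the number of bins opened by bundle $j$, so that $\sum_jN_j=N$. Let $Z$ be the rearrangement of $Y$ that lists the bins of bundle 1 in the order of opening, then those of bundle 2, and so on.

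**Lemma 6.2.** For every fixed vector $\nu$ and every set $E$ of sequences of ordered bins,
$$\Pr[(N_1,\dots,N_n)=\nu\text{ and }Z\in E]\le\Pr[Y\in E].$$

*Proof.* From $\nu$ and $Z$ we know the list of bins of every bundle. Replay the algorithm, and whenever a bundle opens a bin, hand it the next one on its list. This recovers $Y$. So the map $Y\mapsto Z$ is injective on outcomes with counts $\nu$.

The distribution of $Y$ is invariant under permuting the bins. So this map sends every outcome to an outcome of the same probability. ∎

### 6.3 Completing the proof of Theorem 1.5(a)

Fix $\nu$, and view a sequence of $N$ bins as consecutive blocks of lengths $\nu_1,\dots,\nu_n$. In each block, discard the last bin, and form as many disjoint groups of $r$ consecutive bins as possible. The number of groups is at least
$$\sum_j\frac{\nu_j-r}r=\frac nr.$$
Let $E_\nu$ be the set of sequences in which the union of every group has value less than $\alpha+\delta$.

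A bundle contains every bin that it opened, except possibly the last. So if the agent ends with less than $\alpha$ and the counts are $\nu$, then $Z\in E_\nu$.

In $Y$, the union of a group is distributed as the set $S$ of Claim 6.1. By Theorem 2.4,
$$\Pr[Y\in E_\nu]\le\exp\Big(-\frac nr\cdot\frac{\varepsilon^2}{32\delta}\Big).$$

There are at most $2^{N+n}=2^{(r+2)n}$ vectors $\nu$. Recall that $\delta=\varepsilon^4/1000$, and note that $r\le5/\varepsilon$ and $r+2\le6/\varepsilon$. By Lemma 6.2, the agent ends with less than $\alpha$ with probability at most
$$\exp\Big(n\Big[\frac{6\ln2}\varepsilon-\frac{25}{4\varepsilon}\Big]\Big)\ \le\ e^{-2n/\varepsilon}\ \le\ \varepsilon^n.$$
Finally, $n\varepsilon^n\le\varepsilon$, so a union bound gives the statement for all $\delta$-fine agents at once. ∎
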